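\documentclass[10pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[left=2.8cm,right=2.8cm,top=3.1cm,bottom=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\cc}{\textsf{\textup{\textbf{c}}}}
\newcommand{\cs}{\textsf{\textup{\textbf{s}}}}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\RR}{\mathcal R}
\newcommand{\Sc}{\mathcal S}
\newcommand{\FF}{\mathcal F}
\newcommand{\step}[2]{\medskip\noindent\textit{\textbf{Step #1:} #2}\par\smallskip}

\title{Approximate controllability of a glioblastoma model by spatially uniform therapies, for strong oxytaxis and generic domains and tumors}
\author{Claude}
\date{Autonomous unpublished manuscript}

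\begin{document}
\maketitle

\begin{abstract}
We study a Keller--Segel type model of glioblastoma in which the doses of chemotherapy and of an antiangiogenic drug depend only on time. We assume that the domain has simple Neumann spectrum, that the oxygen starts at its vascular level, and that the antiangiogenic drug can reverse the sign of the net oxygen production. For an explicit generic class of initial tumors, we prove that such doses steer the tumor arbitrarily close in $L^1$ to any nonnegative density whose mass is compatible with the chemotherapy. The final time and the oxytactic sensitivity are taken large, depending on the initial tumor, the target and the tolerance. The condition on the initial tumor is also necessary. The same controllability holds, for any fixed sensitivity, for the logistic Keller--Segel system with zero initial signal, controlled by an unconstrained real production rate $m(t)$. The controls have no spatial profile: a train of pulses filters and multiplies the tumor's own Fourier modes until they form a prescribed oxygen landscape, which then transports the cells.
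\end{abstract}

\section{Introduction}

Cells that follow a chemical gradient can be moved by acting on the chemical. This idea underlies much of the control theory of Keller--Segel systems, where the control is usually a function of space and time. A drug given through the bloodstream is a much poorer control, since one chooses when it acts and how strongly, but not where. It is natural to expect that such a drug can change the size of a tumor, while prescribing its shape requires a localized treatment. We show that this expectation can be false in the presence of chemotaxis.

We consider the glioblastoma model of Forero-Hern\'andez, Guill\'en-Gonz\'alez and Villamizar-Roa \cite{FGV}. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected smooth domain, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. With time scaled so that the cell diffusivity is $1$, the tumor density $u$ and the oxygen concentration $\sigma$ satisfy
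\begin{equation}\label{model}
\begin{cases}
\partial_tu=\Delta u-\chi\nabla\cdot(u\nabla\sigma)+\rho(\sigma)u(\alpha-u)-\kappa\,\cc\,u\sigma,&\text{in }Q,\\
\partial_t\sigma=d\Delta\sigma+\gamma(\beta-\sigma)-g(\sigma)u+(1-\cs)S_cu,&\text{in }Q,\\
\dn u=\dn\sigma=0,&\text{on }\Sigma,\\
u(0)=u_0,\quad\sigma(0)=\beta,&\text{in }\Omega.
\end{cases}
\end{equation}
All constants are positive, the proliferation rate $\rho$ is positive and $C^1$, and $g(\sigma)=A_{ox}\sigma/(k_{ox}+\sigma)$ is the consumption rate. The chemotherapy $\cc$ and the antiangiogenic therapy $\cs$ take values in $[0,1]$. We start the oxygen at its vascular level $\beta$.

For $n=2$, the paper \cite{FGV} proves well-posedness, existence of optimal therapies and optimality conditions, with controls depending on $(x,t)$. Its computations use controls depending only on $t$, which we call \emph{systemic}. Our question is which tumor distributions systemic therapies can produce.

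We need some notation. We write $\overline f$ for the mean of $f$ over $\Omega$, and $f^\circ=f-\overline f$. Let $\lambda_k$, $k\in\mathbb N_0$, be the Neumann eigenvalues of $-\Delta$, with real orthonormal eigenfunctions $e_k$. We call $\int_\Omega fe_k$ the $k$-th mode of $f$. The hypotheses are:
\begin{itemize}
\item[(H1)] The eigenvalues are simple: $0=\lambda_0<\lambda_1<\lambda_2<\cdots$.
\item[(H2)] $g(\beta)<S_c$.
\end{itemize}
Hypothesis (H1) holds for generic domains \cite[Chapter 6]{Henry}. Under (H2), production and consumption balance at the dose $\cs_*=1-g(\beta)/S_c\in(0,1)$, so the drug can give the net production either sign.

\begin{defi}\label{def}
A set $\Sc\subset\mathbb N_0$ is \emph{closed} if $0\in\Sc$ and
\[
i,j\in\Sc,\quad\int_\Omega e_ie_je_k\ne0\qquad\Longrightarrow\qquad k\in\Sc.
\]
A function $u_0$ is \emph{generating} if $\mathbb N_0$ is the only closed set containing $\{k:\int_\Omega u_0e_k\neq0\}$.
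\end{defi}

A function with no vanishing mode is generating. Since no $e_k$ vanishes on a ball, this is a generic property, even among nonnegative data supported in a given ball. Constants are not generating, and neither are data that share a reflection symmetry with $\Omega$.

Put $\rho_0=\rho(\beta)$ and $\kappa_0=\kappa\beta$. A full course of chemotherapy acts on a uniform tumor at carrying capacity by
\begin{equation}\label{ode}
y'=\rho_0y(\alpha-y)-\kappa_0y,\qquad y(0)=\alpha.
\end{equation}
A \emph{target} is a nonnegative $u_1\in L^1(\Omega)$ with $\overline{u_1}=y(T_c)$ for some $T_c\ge0$, that is,
\[
\max\{0,\alpha-\kappa_0/\rho_0\}<\overline{u_1}\le\alpha .
\]
There is no restriction on its shape. Our main result is the following.

\begin{theo}\label{main}
Assume (H1) and (H2). Let $u_0\in C(\overline\Omega)$ be nonnegative and generating, let $u_1$ be a target, and let $\varepsilon>0$. Then there exist $T,\chi_0>0$, a bounded piecewise continuous function $m(t)$, and the indicator function $\cc(t)$ of an interval of length $T_c$, with the following property. For every $\chi\ge\chi_0$, the dose
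\begin{equation}\label{dose}
\cs(t)=\cs_*-\frac{m(t)}{\chi S_c}
\end{equation}
takes values in $[0,1]$, the solution of \eqref{model} exists and is bounded on $[0,T]$, and
\[
\|u(T)-u_1\|_{L^1(\Omega)}<\varepsilon,\qquad\|\sigma-\beta\|_{L^\infty(Q)}<\varepsilon.
\]
\end{theo}

Solutions are understood as in Proposition \ref{wp}. If $\overline{u_1}=\alpha$, no chemotherapy is used. Thus, under these hypotheses, a uniform antiangiogenic drug alone can gather all but a fraction $\varepsilon$ of the tumor in any prescribed ball.

Theorem \ref{main} follows from a result for the system
\begin{equation}\label{limit}
\begin{cases}
\partial_tu=\Delta u-\nabla\cdot(u\nabla v)+\rho_0u(\alpha-u)-\kappa_0\cc(t)u,&\text{in }Q,\\
\partial_tv=d\Delta v-\gamma v+(m(t)-g_1v)u,&\text{in }Q,\\
\dn u=\dn v=0,&\text{on }\Sigma,\\
u(0)=u_0,\quad v(0)=0,&\text{in }\Omega.
\end{cases}
\end{equation}
For $g_1=0$ and $\cc=0$, this is the logistic Keller--Segel system with production rate $m(t)$. Any positive sensitivity can be absorbed into $v$ and $m$.

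\begin{theo}\label{ks}
Assume (H1), and let $\rho_0,\alpha,\kappa_0,d,\gamma>0$ and $g_1\ge0$ be arbitrary. For $u_0,u_1,\varepsilon$ as in Theorem \ref{main}, there exist $T>0$, a bounded piecewise continuous $m:[0,T]\to\mathbb R$, and the indicator function $\cc$ of an interval of length $T_c$, such that the solution of \eqref{limit} exists on $[0,T]$ and $\|u(T)-u_1\|_{L^1(\Omega)}<\varepsilon$.
\end{theo}

The condition on the initial tumor cannot be weakened.

\begin{theo}\label{nec}
Assume (H1), and let $u_0\in C(\overline\Omega)$ be nonnegative and not generating. Then there exist a target $u_1$ and $\varepsilon>0$ such that $\|u(t)-u_1\|_{L^1(\Omega)}\ge\varepsilon$ for every solution of \eqref{model} or \eqref{limit} with bounded systemic controls, for every $\chi$, as long as the solution exists.
\end{theo}

\begin{remark}
Suppose that $\rho$ is constant, $\kappa\beta\ge\alpha\rho$ and $\overline{u_0}\le\alpha$. For arbitrary therapies depending on $(x,t)$, Jensen's inequality gives $\overline u'\le\rho\overline u(\alpha-\overline u)$, hence $\overline u\le\alpha$. Every density produced by a localized therapy is then in the closure of the set of targets of Theorem \ref{main}.
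\end{remark}

\begin{remark}
The numbers $T$ and $\chi_0$ depend on $u_0$, $u_1$ and $\varepsilon$, and we do not estimate them. We do not treat multiple eigenvalues, nonconstant initial oxygen, or the case $g(\beta)\ge S_c$, which contains the parameters simulated in \cite{FGV}.
\end{remark}

Local controllability of Keller--Segel systems has been proved with controls acting on a subdomain \cite{CG,GZ} or on the boundary \cite{Bapu}. Recent optimal control results include \cite{GMRV,SWY}. For other equations, global approximate controllability with finitely many scalar controls is known through the saturation method of Agrachev and Sarychev \cite{AS} and its bilinear versions \cite{DN,DPU}. For the Schr\"odinger equation, one scalar control can suffice \cite{CMSB}. In those works the controls multiply prescribed nonconstant functions of $x$. No such function appears in \eqref{model} or \eqref{limit}, and we know of no earlier global controllability theorem for a chemotaxis system in this situation.

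Several ingredients come from elsewhere. Short strong pulses are the basic tool of \cite{AS,DN,DPU}, and large potentials are used to generate gradient flows in \cite{BP}. Separating modes by polynomials in a spectral parameter is the idea of ensemble control \cite{LK}. Closed sets correspond to algebras invariant under the Laplacian, which are studied on spheres in \cite{MR}. The transport step combines Moser's flow \cite{Moser} with a reduction to one-dimensional autonomous flows, as in \cite{DF}. The main new steps are Lemmas \ref{crit}--\ref{prod}, which recover all the modes from the tumor itself.

Section 2 contains the local theory and the proof of Theorem \ref{nec}. In Section 3 we show that pulses create arbitrary oxygen profiles over an almost uniform tumor. Theorems \ref{main} and \ref{ks} are proved in Section 4. Two appendices contain an estimate for fast motions and a density result for gradient flows. Hypothesis (H1) is assumed throughout.

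\section{Local Theory and the Obstruction. Proof of Theorem \ref{nec}.}

Fix $q>n$. With the dose \eqref{dose}, the substitution $v=\chi(\sigma-\beta)$ turns \eqref{model} into
\begin{equation}\label{scaled}
\begin{cases}
\partial_tu=\Delta u-\nabla\cdot(u\nabla v)+\rho(\beta+v/\chi)u(\alpha-u)-\kappa(\beta+v/\chi)\cc\,u,\\
\partial_tv=d\Delta v-\gamma v+\big(m-\chi[g(\beta+v/\chi)-g(\beta)]\big)u.
\end{cases}
\end{equation}
We extend $\rho$ and $g$ to $C^1$ functions on $\mathbb R$. As $\chi\to\infty$, we obtain \eqref{limit} with $g_1=g'(\beta)$.

It is convenient to remove the mean of $v$ and to consider
\begin{equation}\label{red}
\begin{cases}
\partial_tu=\Delta u-\nabla\cdot(u\nabla w)+\rho_0u(\alpha-u)-\kappa_0\cc\,u,\\
\partial_tw=d\Delta w-\gamma w+\big((\mu(t)-g_1w)u\big)^\circ,\qquad\overline w=0,
\end{cases}
\end{equation}
with Neumann conditions. Given a solution of \eqref{red} with $w(0)=0$, define
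\begin{equation}\label{gauge}
a'=-\gamma a+\overline{(\mu-g_1w)u},\quad a(0)=0,\qquad v=w+a,\qquad m=\mu+g_1a.
\end{equation}
Then $m-g_1v=\mu-g_1w$, so $[u,v]$ solves \eqref{limit}. It therefore suffices to control \eqref{red}.

\begin{prop}\label{wp}
For bounded systemic controls and data in $L^q\times W^{1,q}$, each of the systems above has a unique maximal mild solution, continuous in time with values in $L^q\times W^{1,q}$. It continues as long as this norm stays bounded, and it preserves $u\ge0$. Moreover:
\begin{itemize}
\item[i)] The set of data whose solution exists on $[0,T]$ is open, and the solution depends continuously on the data.
\item[ii)] If the solution of \eqref{limit} with $g_1=g'(\beta)$ exists on $[0,T]$, so does that of \eqref{scaled} for large $\chi$. The latter converges to the former in $C([0,T];L^q\times W^{1,q})$.
\item[iii)] For \eqref{red} with constant controls, solutions are classical for $t>0$. The time-$t$ map is smooth with values in $C^2(\overline\Omega)^2$.
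\end{itemize}
\end{prop}

\begin{proof}
This is standard semilinear theory. For $0<t\le1$ and $\iota=\frac12+\frac n{2q}<1$, the Neumann heat semigroup satisfies (see \cite[Lemma 1.3]{Winkler})
\begin{equation}\label{heat}
\|e^{t\Delta}(f+\nabla\cdot\mathbf f)\|_{L^q}\le Ct^{-\iota}\big(\|f\|_{L^{q/2}}+\|\mathbf f\|_{L^{q/2}}\big),\qquad
\|e^{t\Delta}f\|_{C^1}\le Ct^{-\iota}\|f\|_{L^q}.
\end{equation}
Since $W^{1,q}\hookrightarrow C(\overline\Omega)$, the Duhamel map is a contraction for short times, uniformly for bounded data and $\chi\ge1$. It depends continuously on $1/\chi\in[0,1]$. This gives existence, uniqueness, continuation, i) and ii). For \eqref{red} the Duhamel map is polynomial, so its fixed point is smooth in the data. At positive times, parabolic regularity gives successively $w\in C^{1+\theta}$, $u\in C^\theta$, $w\in C^{2+\theta}$ and $u\in C^{2+\theta}$ for some $\theta>0$. The same applies to the derivatives with respect to the data. Nonnegativity follows from the maximum principle.
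\end{proof}

If $u_0$ is bounded and the initial signal is constant, the gradient of the signal is bounded on $[0,T]$ by \eqref{heat}, and hence so is $u$.

Let $\Pi_\Sc$ be the $L^2$-orthogonal projection onto the modes in $\Sc$, and $\Pi_k=\Pi_{\{k\}}$. On pairs, these act componentwise. Expanding $\Delta(e_je_k)$ and integrating against $e_i$ gives
\begin{equation}\label{triple}
\int_\Omega e_i\nabla e_j\cdot\nabla e_k=\frac{\lambda_j+\lambda_k-\lambda_i}{2}\int_\Omega e_ie_je_k.
\end{equation}

\begin{lemm}\label{closed}
Let $\Sc$ be closed. Then $\Pi_\Sc$ is a conditional expectation, and it is bounded on $L^q$, $L^\infty$ and $W^{1,q}$. For each of the systems above, a solution with systemic controls that starts in the range of $\Pi_\Sc$ stays there.
\end{lemm}

\begin{proof}
Let $\mathcal A$ be the uniform closure of the span of $\{e_k\}_{k\in\Sc}$. For $i,j\in\Sc$, the eigenfunction series of $e^{t\Delta}(e_ie_j)$ converges uniformly and has only modes in $\Sc$. Letting $t\to0$ gives $e_ie_j\in\mathcal A$. So $\mathcal A$ is an algebra containing the constants. By the monotone class theorem, its $L^2$-closure consists of the $L^2$ functions measurable for the $\sigma$-algebra that it generates.

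Hence $\Pi_\Sc$ is a conditional expectation, and so a contraction on $L^q$ and $L^\infty$. It commutes with $e^{t\Delta}$, so it is bounded on the domain of the Neumann Laplacian in $L^q$. By interpolation \cite{Seeley}, it is bounded on $W^{1,q}$.

The reaction terms preserve measurability. If $u$ and $v$ lie in the range of $\Pi_\Sc$ and $k\notin\Sc$, then $\int_\Omega u\nabla v\cdot\nabla e_k=0$, by \eqref{triple} and density in $L^2\times H^1$. Thus the Duhamel map preserves the range.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
There are a closed set $\Sc$ with $\Pi_\Sc u_0=u_0$ and an index $k\notin\Sc$. By Lemma \ref{closed}, $\int_\Omega u(t)e_k=0$. Take $u_1=\alpha+\delta e_k$, with $\delta>0$ so small that $u_1\ge0$. Then $\|u(t)-u_1\|_{L^1}\ge\delta/\|e_k\|_{L^\infty}$.
\end{proof}

\section{Generation of Oxygen Profiles}

In this section $\cc=0$, and $u_0\in C(\overline\Omega)$ is nonnegative and generating. We write the state of \eqref{red} as $X=[p,w]$ with $p=u-\alpha$, in the space
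\[
E=L^q\times\{w\in W^{1,q}:\overline w=0\},
\]
whose norm is denoted by $\|\cdot\|$. Let $\RR$ be the closure in $E$ of the set of states reached from $[u_0-\alpha,0]$ in finite time with piecewise constant $\mu$. We call a finite set $F\subset\{1,2,\dots\}$ \emph{attainable} if
\[
[0,\phi]\in\RR\qquad\text{for every }\phi\in\operatorname{span}\{e_k:k\in F\}.
\]

\begin{prop}\label{profiles}
Every finite set of positive integers is attainable.
\end{prop}

\subsection{Pulses and the Linearized System}

Let $\Phi_t$ be the flow with $\mu=0$. With $r=\rho_0\alpha$ and $b=\gamma+g_1\alpha$, it is given by
\begin{equation}\label{free}
\begin{cases}
\partial_tp=\Delta p-rp-\alpha\Delta w-\nabla\cdot(p\nabla w)-\rho_0p^2,\\
\partial_tw=d\Delta w-bw-g_1(pw)^\circ.
\end{cases}
\end{equation}
The \emph{pulse} of strength $\tau\in\mathbb R$ is the linear map $K_\tau[p,w]=[p,w+\tau p^\circ]$. A \emph{schedule} is a composition
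\[
\Psi=K_{\tau_N}\Phi_{t_N}\cdots K_{\tau_1}\Phi_{t_1},\qquad t_1,\dots,t_N>0.
\]
By Proposition \ref{wp}, a schedule is a smooth map from an open neighborhood of $0$ in $E$ into $E$, with $\Psi(0)=0$.

By continuous dependence, $\RR$ is invariant under the flow of \eqref{red} with any constant $\mu$. By Lemma \ref{fast} i), $K_\tau\Phi_tX$ is a limit of states reached from $\Phi_tX$ by such flows. Hence
\begin{equation}\label{inv}
X\in\RR\quad\Longrightarrow\quad\Psi(X)\in\RR\quad\text{whenever $\Psi(X)$ is defined.}
\end{equation}

The linearization $D\Psi(0)$ acts separately, and invertibly, on each mode. For $k\ge1$, the linearized flow is
\[
p_k(t)=e^{-(\lambda_k+r)t}p_k+G_k(t)w_k,\qquad w_k(t)=e^{-(d\lambda_k+b)t}w_k,
\]
where
\[
G_k(t)=\alpha\lambda_k\int_0^te^{-(\lambda_k+r)(t-s)-(d\lambda_k+b)s}\,ds>0.
\]
As $t\to\infty$ we have $G_k(t)=e^{-\omega_kt+o(t)}$, where $\omega_k=\min\{\lambda_k+r,d\lambda_k+b\}$ is strictly increasing in $k$. Moreover,
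\begin{equation}\label{ell}
\frac{p_k(t)}{G_k(t)}\longrightarrow\ell_k(X):=w_k+\nu_kp_k,\qquad\nu_k=\frac{(d\lambda_k+b-\lambda_k-r)_+}{\alpha\lambda_k}\ge0.
\end{equation}

We shall use rapid trains of strong pulses. For $0<h\le1$, introduce the fast variables
\begin{equation}\label{fastvar}
p=hP,\qquad w=W,\qquad t=h\theta/\alpha,\qquad\tau=\vartheta/h.
\end{equation}
On a mode with eigenvalue $\lambda>0$, the linearized dynamics becomes, in the limit $h\to0$,
\begin{equation}\label{string}
\frac{dP}{d\theta}=\lambda W,\quad\frac{dW}{d\theta}=0\quad\text{between pulses},\qquad W\mapsto W+\vartheta P\quad\text{at a pulse}.
\end{equation}
By the formulas above, on a bounded $\theta$-interval between pulses the exact matrix differs from this limit by $O(h(1+\lambda)^2)$.

Put $\hat e_k=[0,e_k]$. For a finitely supported real sequence $y=(y_k)_{k\ge1}$, define the filter
\[
\FF_yX=\sum_{k}y_k\ell_k(X)\hat e_k.
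\]

\begin{lemm}\label{filter}
Each $\FF_y$ is a limit in $\mathcal L(E)$ of linearizations $D\Psi(0)$ of schedules.
\end{lemm}

\begin{proof}
By approximation, we may assume $y\ne0$. Let $N$ be the last index with $y_N\ne0$.

\step{1}{A family of polynomials.}
In \eqref{string}, start from $[P,W]=[1,0]$ and apply a pulse $\vartheta_0$. Then, for $i=1,\dots,N-1$, wait a time $R^i$ and apply the pulse $-R^{-i}/\xi_i$. Let $[R^i\widetilde P_i,W_i]$ be the resulting states. Then $\widetilde P_0=1$, $W_0=\vartheta_0$, and
\[
\widetilde P_i=R^{-1}\widetilde P_{i-1}+\lambda W_{i-1},\qquad W_i=W_{i-1}-\widetilde P_i/\xi_i.
\]
Thus $\mathcal W(\lambda):=W_{N-1}$ is a polynomial in $\lambda$, $1/R$, $\vartheta_0$ and the $1/\xi_i$. At $1/R=0$ it equals $\vartheta_0\prod_{i<N}(1-\lambda/\xi_i)$. Consider the map
\[
(\xi_1,\dots,\xi_{N-1},\vartheta_0)\longmapsto(\mathcal W(\lambda_1),\dots,\mathcal W(\lambda_N)).
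\]
For $1/R=0$, $\xi_i=\lambda_i$ and a suitable $\vartheta_0\ne0$, its value is $(0,\dots,0,y_N)$. Its Jacobian there is triangular, and invertible by (H1). By the implicit function theorem, we can fix a finite $R$ such that the image of a compact set of parameters contains a neighborhood of $(0,\dots,0,y_N)$.

\step{2}{A long wait followed by a rapid train.}
For large $t$, put $h=G_N(t)$. Since $G_N/G_k\to0$ for $k<N$, Step 1 gives parameters in a fixed compact set with
\[
\mathcal W(\lambda_k)=y_kG_N(t)/G_k(t),\qquad1\le k\le N.
\]
Let $\Psi_t$ be $\Phi_t$ followed by the train of Step 1, scaled as in \eqref{fastvar}. For $k\ge1$, the $k$-th mode of $D\Psi_t(0)X$ is
\[
\big[0,\ h^{-1}\mathcal W(\lambda_k)p_k(t)\big]+O\big((1+\lambda_k)^C(|p_k(t)|+|w_k(t)|)\big),
\]
with constants independent of $k$ and $t$. For $k\le N$, the first term tends to $[0,y_k\ell_k(X)]$ by \eqref{ell}, uniformly for $\|X\|\le1$.

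The norms $\|e_k\|_{C^1}$ grow at most polynomially in $\lambda_k$. Hence all remaining terms, including the mode $0$, contribute to the operator norm at most
\[
Ce^{-rt}+Ct\sum_{k\ge1}(1+\lambda_k)^Ce^{-\omega_kt}+\frac{Ct}{G_N(t)}\sum_{k>N}(1+\lambda_k)^Ce^{-\omega_kt}.
\]
This tends to zero, by Weyl's law and $\omega_{N+1}>\omega_N$.
\end{proof}

\subsection{A Criterion for Attainability}

The modes that we need may be far smaller than the state, so a nonlinear error could hide them. The next lemma gives two ways to exclude this. Either the mode dominates the quadratic terms, or an invariant subspace protects it from them.

\begin{lemm}\label{crit}
Let $F\subset\{1,2,\dots\}$ be finite and nonempty. For each $k\in F$, let $R_k$ be either $\Pi_k$, or $I-\Pi_\Sc$ for a closed set $\Sc$ not containing $k$. For every $C_0>0$ there exists $\delta>0$ such that $F$ is attainable whenever some $X\in\RR$ with $\|X\|\le\delta$ satisfies, for all $k\in F$,
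\begin{equation}\label{cone}
0<\|R_kX\|\le C_0|\ell_k(X)|,\qquad\text{and}\qquad\|X\|^2\le\delta|\ell_k(X)|\quad\text{if }R_k=\Pi_k.
\end{equation}
\end{lemm}

\begin{proof}
Put $a_k=\ell_k(X)$ and $Z=\sum_{k\in F}a_k\hat e_k$. Filters and linearized schedules commute with $R_k$, and $Z$ is the image of $X$ under a fixed filter. So there is $C_1\ge C_0$, independent of $X$, with
\[
\|Z\|+\|X\|\le C_1\|X\|,\qquad\|R_kZ\|+|a_k|\le C_1|a_k|.
\]

\step{1}{The state can be sent to zero without losing the modes in $F$.}
We construct $X_j\in\RR$, with $X_0=X$, such that $Y_j=2^jX_j$ satisfies
\begin{equation}\label{ind}
|\ell_k(Y_j)|\ge\tfrac12|a_k|,\qquad\|R_kY_j\|\le C_1|a_k|,\qquad\|Y_j\|\le C_1\|X\|\qquad(k\in F).
\end{equation}
Let $\eta>0$. By Lemma \ref{filter} and compactness, there is a finite family of schedules such that every $\FF_y$ with $y\in[-1,1]^F$ is within $\eta$ of the linearization of one of them. For $\Psi$ in this family, $\mathcal N=\Psi-D\Psi(0)$ satisfies $\|D\mathcal N(X')\|\le C_\eta\|X'\|$ near $0$.

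Given $X_j$, let $y_k=a_k/(2\ell_k(Y_j))\in[-1,1]$, so that $\FF_yY_j=Z/2$. Choose the corresponding $\Psi$ and set $X_{j+1}=\Psi(X_j)$. This state is in $\RR$ by \eqref{inv}, and
\[
Y_{j+1}-Z=2\big(D\Psi(0)-\FF_y\big)Y_j+2^{j+1}\mathcal N(X_j).
\]
By \eqref{ind}, $2^j\|\mathcal N(X_j)\|\le C_\eta\|X\|^2$. If $R_k=\Pi_k$, this is at most $C_\eta\delta|a_k|$. If $R_k=I-\Pi_\Sc$, then $\mathcal N$ preserves the kernel of $R_k$ by Lemma \ref{closed}, and so
\[
2^j\|R_k\mathcal N(X_j)\|=2^j\big\|R_k\big(\mathcal N(X_j)-\mathcal N(X_j-R_kX_j)\big)\big\|\le C_\eta\|X_j\|\,\|R_kY_j\|\le C_\eta\delta|a_k|.
\]
In both cases,
\[
\|Y_{j+1}-Z\|\le(2C_1\eta+C_\eta\delta)\|X\|,\qquad\|R_k(Y_{j+1}-Z)\|\le(2C_1\eta+C_\eta\delta)|a_k|.
\]
Choose first $\eta$ and then $\delta$ small. Since $\ell_k=\ell_kR_k$ and $\ell_k(Z)=a_k$, we obtain \eqref{ind} for $j+1$.

\step{2}{A last pulse produces the profile.}
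Along a subsequence, $\ell_k(Y_j)\to a_k^*\ne0$ for all $k\in F$. Given $\phi=\sum_{k\in F}\phi_ke_k$ and $\eta'>0$, put $y_k=\phi_k/(a_k^*G_k(1))$. Take a schedule with $\|D\Psi(0)-\FF_y\|\le\eta'$. Then $\Phi_1\Psi(X_j)\to0$. By Proposition \ref{wp} iii), the first component of $2^j\Phi_1\Psi(X_j)$ equals $\phi+O(\eta')+o(1)$ in $W^{1,q}$. Therefore
\[
\limsup_{j}\big\|K_{2^j}\Phi_1\Psi(X_j)-[0,\phi]\big\|\le C\eta'
\]
along the subsequence, with $C$ independent of $\eta'$. As $\RR$ is closed, $[0,\phi]\in\RR$.
\end{proof}

\subsection{Modes Supplied by the Initial Tumor}

\begin{lemm}\label{seeds}
There is a finite or infinite sequence $j_1,j_2,\dots$ such that each set $\{j_1,\dots,j_l\}$ is attainable, and $\mathbb N_0$ is the only closed set containing the whole sequence.
\end{lemm}

\begin{proof}
The trajectory of \eqref{free} from $[u_0-\alpha,0]$ is $[p(t),0]$, where $u=\alpha+p$ solves $\partial_tu=\Delta u+\rho_0u(\alpha-u)$. Since $u_0\not\equiv0$, we have $u(1)>0$ on $\overline\Omega$. Comparison with the logistic ODE then gives $\|p(t)\|_{L^\infty}\le Ce^{-rt}$.

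\step{1}{If $\Sc$ is closed and $\Pi_\Sc u_0\ne u_0$, there are $j=j(\Sc)\notin\Sc$ and $c\ne0$ such that}
\begin{equation}\label{asym}
e^{(r+\lambda_j)t}(I-\Pi_\Sc)p(t)\quad\text{tends to $ce_j$ in $L^2$, and is bounded in $W^{1,q}$ for $t\ge2$.}
\end{equation}
Let $z=e^{rt}(I-\Pi_\Sc)p$. Since $(I-\Pi_\Sc)(\Pi_\Sc p)^2=0$, we have $\partial_tz=\Delta z+f$ with
\[
f=-\rho_0e^{rt}(I-\Pi_\Sc)\big(p^2-(\Pi_\Sc p)^2\big),\qquad\|f\|_{L^2}\le Ce^{-rt}\|z\|_{L^2}.
\]
We use the classical Dirichlet quotient argument \cite{AN}. As long as $z\ne0$, the quotient $\Lambda=\|\nabla z\|_{L^2}^2/\|z\|_{L^2}^2$ satisfies
\[
\tfrac12\|z\|_{L^2}^2\Lambda'=-\|(\Delta+\Lambda)z\|_{L^2}^2-\int_\Omega f\,(\Delta+\Lambda)z\le\tfrac14\|f\|_{L^2}^2.
\]
Starting from a small positive time at which $z\ne0$, we find that $\Lambda$ is bounded and $\frac d{dt}\log\|z\|_{L^2}\ge-C$. Hence $z$ never vanishes, and
\[
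\lambda_*=\sup\{\lambda:\|z(t)\|_{L^2}=O(e^{-\lambda t})\}
\]
is finite and nonnegative. Now $\|f\|_{L^2}=O(e^{-(\lambda_*+r/2)t})$, so variation of constants gives
\[
z(t)=\sum_{\lambda_k\le\lambda_*+r/4}c_ke^{-\lambda_kt}e_k+O\big(e^{-(\lambda_*+r/4)t}\big)\qquad\text{in }L^2.
\]
By the definition of $\lambda_*$, there is a first index $j$ with $c_j\ne0$, and $\lambda_j=\lambda_*$. This proves the convergence in \eqref{asym}, and $j\notin\Sc$.

For the $W^{1,q}$ bound, let $\tilde u$ solve the same scalar equation as $u$, with $\tilde u(t)=\Pi_\Sc u(t)$. It stays in the range of $\Pi_\Sc$, and $u-\tilde u$ solves a heat equation with bounded potential. Thus
\[
\|(I-\Pi_\Sc)p(t+1)\|_{W^{1,q}}\le C\|(u-\tilde u)(t+1)\|_{W^{1,q}}\le C\|(I-\Pi_\Sc)p(t)\|_{L^2}.
\]

\step{2}{Construction of the sequence.}
Let $\Sc_0=\{0\}$. While $\Sc_{i-1}\ne\mathbb N_0$, we have $\Pi_{\Sc_{i-1}}u_0\ne u_0$, because $u_0$ is generating. Put $j_i=j(\Sc_{i-1})$, and let $\Sc_i$ be the smallest closed set containing $j_1,\dots,j_i$.

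Suppose that the process does not stop. The $j_i$ are distinct, so $\lambda_{j_i}\to\infty$. The set $\Sc=\bigcup_i\Sc_i$ is closed, and $\|(I-\Pi_\Sc)p\|_{L^2}\le\|(I-\Pi_{\Sc_i})p\|_{L^2}$ for all $i$. Hence $(I-\Pi_\Sc)p$ decays faster than any exponential. Step 1 forces $\Pi_\Sc u_0=u_0$, so $\Sc=\mathbb N_0$.

Finally, fix $l$ and set $R_{j_i}=I-\Pi_{\Sc_{i-1}}$ for $i\le l$. The states $X(t)=K_1[p(t),0]$ lie in $\RR$ and tend to $0$. They satisfy $\ell_{j_i}(X(t))=(1+\nu_{j_i})\int_\Omega p(t)e_{j_i}$. By \eqref{asym}, condition \eqref{cone} holds for all large $t$ with a fixed $C_0$, and Lemma \ref{crit} applies.
\end{proof}

\subsection{Products of Modes. Proof of Proposition \ref{profiles}.}

\begin{lemm}\label{prod}
Let $F$ be attainable, let $i,j\in F$, and let $k\ge1$ satisfy $c_{ijk}:=\int_\Omega e_ie_je_k\ne0$. Then $F\cup\{k\}$ is attainable.
\end{lemm}

\begin{proof}
We may assume $k\notin F$. Write $x=\lambda_i$, $y=\lambda_j$ and $z=\lambda_k$. We look for a train of pulses that almost cancels the modes $i$ and $j$ at first order, but leaves a quadratic contribution to the mode $k$.

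\step{1}{The first two Taylor coefficients.}
In the variables \eqref{fastvar}, system \eqref{free} reads
\begin{equation}\label{fastsys}
\begin{cases}
\partial_\theta P=-\Delta W+\frac h\alpha\big(\Delta P-rP-\nabla\cdot(P\nabla W)-h\rho_0P^2\big),\\
\partial_\theta W=\frac h\alpha\big(d\Delta W-bW-hg_1(PW)^\circ\big).
\end{cases}
\end{equation}
Fix a train of waits and pulses in these variables, and let $\Psi_h$ be the corresponding schedule. Put
\[
\phi=\sum_{l\in\{i,j\}}\phi_le_l,\qquad Y_h=\Big[0,\ \phi+h\sum_{l\in F\setminus\{i,j\}}e_l\Big].
\]
For every $\epsilon$ we have $\epsilon Y_h\in\RR$. For fixed $h$, as $\epsilon\to0$,
\[
\Psi_h(\epsilon Y_h)=\epsilon X^{(1)}_h+\epsilon^2X^{(2)}_h+O(\epsilon^3).
\]
Along the trajectory, the first Taylor coefficient has only modes in $F$. Together with the $k$-th mode of the second coefficient, it solves a finite system of ODEs with jumps, which depends smoothly on $h$ up to $h=0$.

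Let $[P^0,W^0]$ be the solution of \eqref{string}, mode by mode, starting from $[0,\phi]$. If $W^0$ vanishes at the end of the train, then
\begin{equation}\label{first}
\|X^{(1)}_h\|\le Ch.
\end{equation}
By \eqref{fastsys}, the $k$-th mode of the second component of $X_h^{(2)}$ equals
\begin{equation}\label{second}
\frac h\alpha\,\mathcal Q(\phi)+O(h^2).
\end{equation}
Here $\mathcal Q(\phi)$ is the final value of $W$ when one starts from $[0,0]$, applies the same pulses, and solves between them
\begin{equation}\label{forced}
\frac{dP}{d\theta}=zW+N(\theta),\qquad\frac{dW}{d\theta}=0,\qquad N=\int_\Omega P^0\nabla W^0\cdot\nabla e_k.
\end{equation}

\step{2}{There is a train for which $W^0$ ends at zero and the quadratic form $\mathcal Q$ is not zero.}
If $i=j$, wait a time $1$ and apply the pulse $-1/x$. Then $W^0$ ends at zero. By \eqref{triple}, $N=\frac12zx\theta\,c_{iik}\phi_i^2$, so $\mathcal Q=-\frac14zc_{iik}\phi_i^2$.

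If $i\ne j$, then $x\ne y$. Put
\[
a=(xy)^{-1/2},\qquad L=a(x+y)-2>0,\qquad H=z(x+y)-(x-y)^2.
\]
Wait a time $L$, apply the pulse $-a/L$, wait a time $1$, and apply the pulse $-a$. Let $s$ denote the time elapsed in each wait. The solution of \eqref{string} from $[0,1]$ is $[\lambda s,1]$ during the first wait, and
\[
\big[\lambda(L+s(1-a\lambda)),\ 1-a\lambda\big]
\]
during the second. Its final value of $W$ is
\[
1-a(2+L)\lambda+a^2\lambda^2=(1-\lambda/x)(1-\lambda/y),
\]
which vanishes at $x$ and $y$, as required.

Denote these solutions for $\lambda=x,y$ by $[P_i,W_i]$ and $[P_j,W_j]$. By \eqref{triple}, the coefficient of $\phi_i\phi_j$ in $N$ is $c_{ijk}$ times
\[
\tfrac12(z+y-x)P_iW_j+\tfrac12(z+x-y)P_jW_i.
\]
The integral of this expression over the first wait is $L^2H/4$. During the second wait, $W_iW_j=(1-ax)(1-ay)=-L$, so
\[
\int_0^1P_iW_j\,ds=L\Big(\frac x2-axy\Big),\qquad\int_0^1P_jW_i\,ds=L\Big(\frac y2-axy\Big).
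\]
The integral over the second wait is therefore $L(H/4-axyz)$.

In \eqref{forced}, a unit increment of $P$ during the first wait changes the final $W$ by $-(a+aL-a^2z)/L$. During the second wait, it changes it by $-a$. Hence the coefficient of $\phi_i\phi_j$ in $\mathcal Q$ is
\[
c_{ijk}L\Big(z-\frac{H(x+y-z)}{4xy}\Big)=\frac{c_{ijk}L}{4xy}\Big((x+y)\big(z^2+(x-y)^2\big)-2z(x-y)^2\Big).
\]
The last bracket is positive, since $z^2+(x-y)^2\ge2z|x-y|>0$ and $x+y>|x-y|$.

\step{3}{Application of Lemma \ref{crit}.}
Fix $\phi$ with $\phi_i,\phi_j\ne0$ and $\mathcal Q(\phi)\ne0$. For $l\in F$, let $[p_l,w_l]$ be the $l$-th mode of $X_h^{(1)}$. It is nonzero, because $D\Psi_h(0)$ is invertible on each mode. Let $[p_k,w_k]$ be the $k$-th mode of $X_h^{(2)}$. For small $h$ it has size at least $ch$, by \eqref{second}.

For each $l\in F\cup\{k\}$, at most one integer $\tau$ satisfies $|w_l+(\nu_l+\tau)p_l|<|p_l|/2$. Choose $\tau\in\{0,\dots,|F|+1\}$ different from all of these. Then
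\[
|p_l|+|w_l|\le C\,|w_l+(\nu_l+\tau)p_l|,\qquad l\in F\cup\{k\},
\]
with $C$ independent of $h$. The state $X=K_\tau\Psi_h(\epsilon Y_h)$ is in $\RR$. For $\epsilon>0$ small depending on $h$, the last inequality and \eqref{first} give
\[
0<\|\Pi_lX\|\le C_0|\ell_l(X)|\quad(l\in F\cup\{k\}),\qquad\|X\|\le C\epsilon h,\qquad|\ell_k(X)|\ge c\epsilon^2h,
\]
with $C_0,C,c$ independent of $h$. Also $|\ell_l(X)|\ge c_h\epsilon$ for $l\in F$, with $c_h>0$.

Let $\delta$ be given by Lemma \ref{crit} for $C_0$ and $R_l=\Pi_l$. Since $\|X\|^2\le Ch|\ell_k(X)|$, all the hypotheses of that lemma hold once we choose first $h$ and then $\epsilon$ small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{profiles}]
By Lemma \ref{seeds}, a given finite set lies in the smallest closed set containing some $\{j_1,\dots,j_l\}$. It is therefore contained in a set obtained from $\{j_1,\dots,j_l\}$ by finitely many applications of Lemma \ref{prod}. Products with $e_0$ give no new index, and subsets of attainable sets are attainable.
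\end{proof}

\section{Approximate Controllability. Proof of Theorems \ref{main} and \ref{ks}.}

We return to the variables $[u,w]$ of \eqref{red}, in which $K_\tau[u,w]=[u,w+\tau u^\circ]$.

\begin{proof}[Proof of Theorem \ref{ks}]
We construct the control backwards in time.

\step{1}{The last stage transports the cells.}
Lemma \ref{density}, applied to $u_1/\overline{u_1}$, gives $\phi\in C_c^\infty(\Omega)$ such that the solution of
\[
\partial_\theta U+\nabla\cdot(U\nabla\phi)=0,\qquad U(0)=\overline{u_1},
\]
satisfies $\|U(1)-u_1\|_{L^1}<\varepsilon/2$. By Lemma \ref{fast} ii), we can fix $M$ such that the solution of \eqref{red} with $\mu=\cc=0$ and data $[\overline{u_1},M\phi^\circ]$ satisfies $\|u(1/M)-u_1\|_{L^1}<\varepsilon$. The same holds for all data in an open neighborhood $\mathcal O\subset E$ of this state.

Finite sums of eigenfunctions are dense in $W^{1,q}$, by the strong continuity of $e^{t\Delta}$. So $\mathcal O$ contains a state $[\overline{u_1},\psi]$ with $\psi=\sum_{k=1}^N\psi_ke_k$.

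\step{2}{The preceding stage adjusts the mass.}
Let $\Theta$ be the flow of \eqref{red} with $\mu=0$, first with $\cc=0$ for a time $1$ and then with $\cc=1$ for a time $T_c$. By \eqref{ode}, $\Theta[\alpha,0]=[\overline{u_1},0]$. Along this uniform trajectory $[y(t),0]$, the linearized equations are
\[
p_k'=\big(\rho_0(\alpha-2y)-\kappa_0\cc-\lambda_k\big)p_k+\lambda_ky\,w_k,\qquad w_k'=-(d\lambda_k+\gamma+g_1y)w_k.
\]
Hence the first component of $D\Theta[\alpha,0]\hat e_k$ is $G_k^*e_k$, with $G_k^*>0$. Put $\psi^*=\sum_{k=1}^N\psi_ke_k/G_k^*$. By Proposition \ref{wp} iii),
\[
K_{1/\delta}\,\Theta[\alpha,\delta\psi^*]\longrightarrow[\overline{u_1},\psi]\qquad\text{in }E,\quad\text{as }\delta\to0.
\]
Fix $\delta>0$ such that the left side lies in $\mathcal O$. By Lemma \ref{fast} i), we may replace the pulse by a short interval of constant $\mu$ and still arrive in $\mathcal O$. By continuous dependence, the resulting control sends a neighborhood $\mathcal O'$ of $[\alpha,\delta\psi^*]$ into $\mathcal O$.

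\step{3}{The first stage creates the profile.}
By Proposition \ref{profiles}, some piecewise constant $\mu$, with $\cc=0$, steers $[u_0,0]$ into $\mathcal O'$. We concatenate the three stages and define $m$ by \eqref{gauge}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $T,m,\cc$ from Theorem \ref{ks} with $g_1=g'(\beta)$. They do not depend on $\chi$. Since $\cs_*\in(0,1)$ and $m$ is bounded, the dose \eqref{dose} lies in $[0,1]$ for large $\chi$.

By Proposition \ref{wp} ii), the solution of \eqref{scaled} exists on $[0,T]$ for large $\chi$, and it converges to that of \eqref{limit} in $C([0,T];L^q\times W^{1,q})$. Thus $\|u(T)-u_1\|_{L^1}<\varepsilon$ for large $\chi$, and $\sigma-\beta=v/\chi\to0$ uniformly. The solution is bounded by the observation after Proposition \ref{wp}.
\end{proof}

\appendix

\section{Appendix: Fast Motions}

\begin{lemm}\label{fast}
Consider \eqref{red} with $\cc=0$ on $[0,1/M]$. In each of the following cases, the solution exists on this interval for large $M$.
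\begin{itemize}
\item[i)] Let $\mu=\tau M$, and let the data $[u_*,w_*]\in C^2(\overline\Omega)^2$ satisfy $u_*\ge0$ and the Neumann conditions. Then $[u,w](1/M)\to[u_*,w_*+\tau u_*^\circ]$ in $E$ as $M\to\infty$.
\item[ii)] Let $\mu=0$, and let the data be $[a,M\phi^\circ]$, with a constant $a>0$ and $\phi\in C_c^\infty(\Omega)$. Then $u(1/M)\to U(1)$ in $L^q$ as $M\to\infty$, where $\partial_\theta U+\nabla\cdot(U\nabla\phi)=0$ and $U(0)=a$.
\end{itemize}
\end{lemm}

\begin{proof}
In case i), put $\tilde u=u_*$ and $\tilde w=w_*+\tau Mt\,u_*^\circ$. In case ii), put $\tilde u=U(Mt)$ and $\tilde w=M\phi^\circ+V(Mt)$, where
\[
\partial_\theta V=d\Delta\phi-\gamma\phi^\circ-g_1(U\phi^\circ)^\circ,\qquad V(0)=0.
\]
The functions $U$ and $V$ are smooth, and independent of $x$ near $\partial\Omega$. In both cases $[\tilde u,\tilde w]$ satisfies the initial and boundary conditions, and it solves \eqref{red} up to errors bounded in $L^\infty$ independently of $M$. Moreover,
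\[
\tilde u\ge0,\qquad\|\tilde u\|_{C^2}\le C,\qquad\|\tilde w\|_{C^2}+|\mu|\le CM.
\]
The differences $y=u-\tilde u$ and $z=w-\tilde w$ vanish initially and satisfy
\begin{align*}
\partial_ty-\Delta y&=-\nabla\cdot(y\nabla\tilde w+y\nabla z+\tilde u\nabla z)+\rho_0(\alpha-u-\tilde u)y+O(1),\\
\partial_tz-d\Delta z&=-\gamma z+\big((\mu-g_1\tilde w-g_1z)y-g_1\tilde uz\big)^\circ+O(1).
\end{align*}
We work on the maximal interval on which $\|z\|_{C^1}\le1$. There the right side of the second equation has $L^q$ norm at most $C(M\|y\|_{L^q}+1)$. Maximal $L^q$ regularity \cite[Chapter IV]{LSU} gives
\begin{equation}\label{maxreg}
\int_0^t\|z\|_{W^{2,q}}^q\le C\int_0^t\big(M^q\|y\|_{L^q}^q+1\big).
\end{equation}
Test the first equation with $|y|^{q-2}y$. The term with $\tilde w$ equals $-\frac{q-1}q\int_\Omega|y|^q\Delta\tilde w$. The term with $y\nabla z$ is absorbed by the diffusion, up to $C\|y\|_{L^q}^q$. Since $u,\tilde u\ge0$, Young's inequality yields
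\begin{align*}
\frac d{dt}\|y\|_{L^q}^q&\le CM\|y\|_{L^q}^q+C\big(\|z\|_{W^{2,q}}+1\big)\|y\|_{L^q}^{q-1}\\
&\le CM\|y\|_{L^q}^q+CM^{1-q}\big(\|z\|_{W^{2,q}}^q+1\big).
\end{align*}
With \eqref{maxreg} and $t\le1/M$, we obtain
\[
\|y(t)\|_{L^q}^q\le CM\int_0^t\|y\|_{L^q}^q+CM^{-q}.
\]
By Gronwall's inequality, $\|y\|_{L^q}\le C/M$. The source in the equation for $z$ is then bounded in $L^q$, and \eqref{heat} gives $\|z\|_{C^1}\le CM^{\iota-1}\to0$. For large $M$ the condition $\|z\|_{C^1}\le1$ therefore persists. The solution continues up to time $1/M$, and both limits follow.
\end{proof}

\section{Appendix: Transport by Autonomous Gradient Flows}

\begin{lemm}\label{density}
Let $u_1\in L^1(\Omega)$ satisfy $u_1\ge0$ and $\overline{u_1}=1$. For every $\varepsilon>0$ there is $\phi\in C_c^\infty(\Omega)$ such that the time-one map of $\nabla\phi$ pushes Lebesgue measure forward to a density within $\varepsilon$ of $u_1$ in $L^1$.
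\end{lemm}

\begin{proof}
By approximation, we may assume that $u_1$ is smooth and positive on $\overline\Omega$. It suffices to obtain an error of at most $5\varepsilon$.

\step{1}{An exact transport along gradient lines.}
Let $-\Delta f=u_1-1$ and $\dn f=0$. The density $1+\theta(u_1-1)$ solves the continuity equation with velocity $\nabla f/(1+\theta(u_1-1))$. Hence the time-one map $\mathcal T$ of this velocity pushes $dx$ forward to $u_1\,dx$. This is Moser's construction \cite{Moser}.

Let $\Gamma_\tau$ be the flow of $\nabla f$, which preserves $\Omega$, and let $O=\{x\in\Omega:\nabla f(x)\ne0\}$. The map $\mathcal T$ fixes every point of $\Omega\setminus O$. The set $O$ is covered by the orbits of countably many small open discs $D_i$, each contained in a level set of $f$. Since $f$ increases strictly along these orbits, $(\tau,y)\mapsto\Gamma_\tau(y)$ is a diffeomorphism from $\mathbb R\times D_i$ onto an open set. In these coordinates,
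\[
dx=J(\tau,y)\,d\tau\,dy,\qquad\mathcal T(\tau,y)=(\mathcal T_y(\tau),y),\qquad0<c\le\mathcal T_y(\tau)-\tau\le C,
\]
where each $\mathcal T_y$ is an increasing diffeomorphism of $\mathbb R$.

Remove from each $D_i$ the orbits that meet an earlier disc. By inner regularity, there are $L>0$ and finitely many compact sets $A_i\subset D_i$, with pairwise disjoint orbits, such that the tubes $\Gamma([-L,L]\times A_i)$ cover $O$ up to measure $\varepsilon$. Put $L'=L+C+1$, and choose $\varepsilon'>0$ with $\varepsilon'\sum_i|A_i|\le\varepsilon$.

\step{2}{On a thin tube, $\mathcal T$ is almost a gradient flow.}
Fix $y_0\in A_i$. There is an increasing smooth diffeomorphism $\zeta$ of $\mathbb R$ with $\zeta(s+1)=\mathcal T_{y_0}(\zeta(s))$. Indeed, set $\zeta(s)=s$ near $0$, define it near $1$ by this relation, interpolate with positive derivative, and extend by the relation. The time-one map of the vector field $\zeta'\circ\zeta^{-1}$ on $\mathbb R$ is then $\mathcal T_{y_0}$.

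Since $\tau\mapsto f(\Gamma_\tau y_0)$ has positive derivative, there is a smooth function $H$ with
\[
H'\big(f(\Gamma_\tau y_0)\big)=\zeta'(\zeta^{-1}(\tau))\qquad\text{for }|\tau|\le L'+1.
\]
The flow of $\nabla(H\circ f)=H'(f)\nabla f$ changes only $\tau$. For $y=y_0$, its time-one map equals $\mathcal T_{y_0}$ on $[-L,L]$. By smooth dependence on $y$, the following two properties hold for all $y$ in a neighborhood of $y_0$:
\begin{itemize}
\item Trajectories starting in $[-L,L]$ stay in $[-L',L']$ up to time one.
\item The images of the measure $J(\tau,y)\mathbf 1_{[-L,L]}\,d\tau$ under this time-one map and under $\mathcal T_y$ differ by at most $\varepsilon'$ in total variation.
\end{itemize}

\step{3}{Gluing.}
Cover each $A_i$ by finitely many such neighborhoods. Choose disjoint compact sets $A_{ij}\subset A_i$, each inside one neighborhood with associated function $H_{ij}$, such that the tubes $\Gamma([-L,L]\times A_{ij})$ cover $O$ up to measure $2\varepsilon$.

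The longer tubes $\Gamma([-L',L']\times A_{ij})$ are pairwise disjoint compact subsets of $O$. So there is $\phi\in C_c^\infty(O)$ equal to $H_{ij}\circ f$ near each of them.

Compare the images of Lebesgue measure under $\mathcal T$ and under the time-one map of $\nabla\phi$. The contributions of $\Omega\setminus O$ coincide. Those of the short tubes differ by at most $\varepsilon'\sum_i|A_i|\le\varepsilon$. Those of the remaining set differ by at most $4\varepsilon$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AN} S. Agmon, L. Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, \emph{Comm. Pure Appl. Math.} 20 (1967), 207--229.
\bibitem{AS} A. A. Agrachev, A. V. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} 7 (2005), 108--152.
\bibitem{Bapu} M. M. Bapu, Local null controllability of a parabolic-elliptic chemotaxis system by a Neumann boundary control, arXiv:2611.02621.
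\bibitem{BP} K. Beauchard, E. Pozzoli, Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms, preprint, 2024.
\bibitem{CMSB} T. Chambrion, P. Mason, M. Sigalotti, U. Boscain, Controllability of the discrete-spectrum Schr\"odinger equation driven by an external field, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009), 329--349.
\bibitem{CG} F. W. Chaves-Silva, S. Guerrero, A uniform controllability result for the Keller--Segel system, \emph{Asymptot. Anal.} 92 (2015), 313--338.
\bibitem{DF} N. De Nitti, X. Fern\'andez-Real, Optimal transport of measures via autonomous vector fields, preprint, 2024.
\bibitem{DN} A. Duca, V. Nersesyan, Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation, \emph{J. Eur. Math. Soc.} 27 (2025).
\bibitem{DPU} A. Duca, E. Pozzoli, C. Urbani, On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories, preprint, 2024.
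\bibitem{FGV} J. J. Forero-Hern\'andez, F. Guill\'en-Gonz\'alez, \'E. J. Villamizar-Roa, Optimal control of therapies related to an oxytaxis glioblastoma model, arXiv:2604.21674.
\bibitem{GMRV} F. Guill\'en-Gonz\'alez, E. Mallea-Zepeda, M. A. Rodr\'iguez-Bellido, \'E. J. Villamizar-Roa, Optimal bilinear control restricted to the three-dimensional chemo-repulsion model with potential production, arXiv:2603.18900.
\bibitem{GZ} B.-Z. Guo, L. Zhang, Local null controllability for a chemotaxis system of parabolic--elliptic type, \emph{Systems Control Lett.} 65 (2014), 106--111.
\bibitem{Henry} D. Henry, \emph{Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations}, Cambridge University Press, 2005.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.
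\bibitem{LK} J.-S. Li, N. Khaneja, Ensemble control of Bloch equations, \emph{IEEE Trans. Automat. Control} 54 (2009), 528--536.
\bibitem{MR} R. A. E. Mendes, M. Radeschi, Laplacian algebras, manifold submetries, and the inverse invariant theory problem, \emph{Geom. Funct. Anal.} 30 (2020), 536--573.
\bibitem{Moser} J. Moser, On the volume elements on a manifold, \emph{Trans. Amer. Math. Soc.} 120 (1965), 286--294.
\bibitem{Seeley} R. Seeley, Interpolation in $L^p$ with boundary conditions, \emph{Studia Math.} 44 (1972), 47--60.
\bibitem{SWY} Y. Simpore, M. Warma, L. P. Yapu, Optimal control via chemotactic sensitivity of a logistic Keller--Segel model, arXiv:2609.18030.
\bibitem{Winkler} M. Winkler, Aggregation vs.\ global diffusive behavior in the higher-dimensional Keller--Segel model, \emph{J. Differential Equations} 248 (2010), 2889--2905.
\end{thebibliography}

\end{document}
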